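# The Exact Price of Fairness in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of decisions is fair in hindsight (FH) if nobody is treated substantially worse than a similar individual was treated earlier. Gupta and Kamble introduced this requirement and studied learning one of finitely many utility models under it. They proved a regret bound of $O(T^{M/(M+1)}\log T)$ when a small uniform decision $x$ separates every pair of models at rate $x^M$. We determine the optimal regret instance by instance. With no assumption on identifiability, we show that it equals the value of a deterministic program up to a factor $O(\log T)$. Under regularity conditions we find its exact order: it is either $\Theta(T)$ or
$$\Theta\Big(T^{\frac{m}{m+1}}\,(\log^{(k)}T)^{\frac1{m+1}}\Big),$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm and $\log^{(\infty)}\equiv1$. The exponent $m$ and the depth $k$ are given by explicit formulas, and every pair with $m>0$ and $k\in\{1,2,\dots,\infty\}$ occurs. A new algorithm, *Rising Ceiling Exploration* (RiCE), attains these rates. In particular, the optimal regret on the hard instance of Gupta and Kamble is $\Theta(T^{M/(M+1)})$, and the worst order possible under their hypotheses is exactly $T^{M/(M+1)}(\log T)^{1/(M+1)}$.

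## 1. Introduction

Lenders, retailers and public agencies delegate many decisions to algorithms that learn as they go. Learning requires trying different decisions on similar people, which conflicts with the principle of individual fairness (Dwork et al., 2012). Gupta and Kamble (2021) proposed a compromise called *fairness-in-hindsight*. Each decision becomes a precedent: later individuals may be treated better than it, but not much worse. Every experiment is therefore also a permanent commitment.

Their main theorem concerns a principal who faces one of finitely many utility models. Let $L(x)$ be the smallest Kullback–Leibler divergence between two models when everybody receives the decision $x$. Suppose that $L(x)=\Omega(x^M)$ as $x\to0$, and that outcome probabilities are bounded below by a power of $x$. Their algorithm CaFE gives everybody one small decision until it identifies the model, and has regret $O(T^{M/(M+1)}\log T)$. They also give an instance requiring regret $T^{M/(M+1)-o(1)}$ for each $M>0$, and one requiring $\Omega(\log T)$ for $M=0$.

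These results leave the optimal order open for every $M>0$. Moreover, $L$ can misjudge the difficulty of a given instance entirely.

**Example 1.** *A bank serves two groups that are dissimilar enough for a loan to one to set no precedent for the other. A loan $x\in[0,1]$ yields utility $\pm1$. In the first group the mean is $-x/2$. In the second it is $x/2$ under model $A$ and $x/2-(x-\frac14)_+^2$ under model $B$. If CaFE explores at a level of at most $1/4$, it never learns. If it explores higher, it loses money on the first group forever. Either way its regret is linear. Yet the bank can safely lend $0$ and $1/2$ to the two groups while it learns, and the optimal regret is $\Theta(\log T)$.*

Our first result (Theorem 1) applies to every finite family of models with Lipschitz mean utilities, and determines its optimal regret up to a factor $O(\log T)$. This gives a necessary and sufficient condition for sublinear regret, and the exact polynomial growth rate.

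Our main result (Theorem 2) closes the remaining gap for instances that obey power laws near their optimal decisions. The logarithm in the bound for CaFE is replaced by one of an infinite hierarchy of factors.

**Example 2.** *There are three groups $c$ and three models $w$, both indexed by $0,1,2$, and precedents again apply only within groups. Utilities are $\pm1$. Their mean is $-x^2/2$ if $w=c$, $x/2$ if $w=c+1$, and $x^2/(w+2)$ otherwise. The guarantee for CaFE is $O(T^{2/3}\log T)$. The optimal regret is $\Theta(\sqrt{T\log\log T})$.*

The rates are attained by RiCE. In this algorithm each model places a ceiling on the decisions, the ceiling rises as evidence against that model accumulates, and the principal follows the lowest ceiling.

Section 2 explains the ideas, and Section 3 reviews earlier work. Section 4 sets up the model. Section 5 contains the results and proofs, and Section 6 concludes.

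## 2. Motivation and Discussion

Three features of learning under precedent determine the optimal regret.

1. **Safety depends on the surviving models.** A decision need not be small to be safe. It need only be compatible with near-optimal play under every model still in contention. Discarding one model can make a more informative experiment available. This determines the exponent $m$.

2. **Partial evidence justifies partial commitment.** The likelihood ratio against the true model reaches $z$ with probability at most $1/z$. Once it has reached $z$, the principal can afford a precedent that is $\sqrt z$ times as costly under that model. The higher decision may in turn produce evidence faster.

3. **This acceleration can be circular or sequential.** If evidence against a group of models speeds up learning about that same group, they are discarded so quickly that no logarithm appears. If evidence against each model only speeds up learning about the next one in a chain, each link removes one exponential. This determines the depth $k$.

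**The scope of the results.** As in Gupta and Kamble (2021), the metric and the horizon are known, and the sets of contexts and models are finite. Constants in asymptotic notation depend on the instance.

## 3. Related Literature

The closest work is Gupta and Kamble (2021), whose model we adopt and whose statements we quote from the arXiv version. We know of no later improvement of their bounds for this model. Subsequent papers treat particular infinite families. Salem et al. (2021) obtain $\tilde O(\sqrt T)$ regret under a related envy-freeness constraint, for smooth convex costs satisfying the Polyak–Łojasiewicz inequality. For one monotone decision, Chen (2021) and Jia et al. (2021) obtain $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal rewards. Jia et al. (2023) obtain $\Theta(\log^2T)$ for parametric demand families with crossing number $0$, and $\tilde\Theta(T^{j/(j+1)})$ for crossing number $j\ge1$. These are worst-case rates under shape or identifiability conditions. They do not determine the regret of a given finite family.

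In the earlier literature on irreversible allocation, Hu and Wei (1989) and Chan et al. (2006) find sharp logarithmic regret for finitely many ordered arms under positive-information conditions. Our other rates arise because decisions are continuous and information can vanish.

Several of our ideas have precedents. Following the most conservative optimum among the surviving models is the Cautious Myopic policy of Jia et al. (2023). Raising an irreversible decision gradually with the evidence is optimal in the Bayesian investment problem of Ekström et al. (2024). RiCE combines these principles, and measures evidence by a mixture likelihood ratio as in Robbins (1970) and Chan et al. (2006). The lattice argument in Section 4 is standard (Topkis, 1998). Our lower bounds use changes of measure in the tradition of Lai and Robbins (1985) and Garivier et al. (2019).

Iterated logarithms also occur in Cheung et al. (2017), where they come from a limit on the number of price changes. No such limit is present here. Classifications of regret rates are known in other settings, including partial monitoring (Bartók et al., 2014) and adaptive control (Liu, 2026).

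## 4. Static and Dynamic Models

**The static model.** The contexts form a finite metric space $(\mathcal C,d)$ with $C$ points. They are drawn from a distribution $\mathcal D$ with $D_0=\min_c\mathcal D(c)>0$. The parameter $w$ lies in a finite set $\mathcal W$ of size $N$. A decision $x\in[0,1]$ in context $c$ yields a random utility with mean $\bar u(x,c,w)$. Its law has a density $p(\cdot\mid x,c,w)$ with respect to a measure that does not depend on $w$. Finitely supported laws are a special case. The following assumption of Gupta and Kamble is in force throughout.

**Assumption 1.** Each function $\bar u(\cdot,c,w)$ is $R$-Lipschitz.

Fix $K\ge0$. A *rule* is a $K$-Lipschitz map $\phi:\mathcal C\to[0,1]$. The set $\Phi_K$ of rules is compact, is ordered pointwise, and is closed under pointwise maxima $\vee$ and minima $\wedge$. For nonempty $S\subseteq\mathcal W$, define
$$U_K(w)=\max_{\phi\in\Phi_K}\mathbb E_{\mathcal D}\,\bar u(\phi(c),c,w),\qquad \Delta_w(\phi)=U_K(w)-\mathbb E_{\mathcal D}\,\bar u(\phi(c),c,w),\qquad \Delta_S=\max_{w\in S}\Delta_w .$$
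Then $0\le\Delta_w\le R$, and
$$\Delta_w(\phi\vee\psi)+\Delta_w(\phi\wedge\psi)=\Delta_w(\phi)+\Delta_w(\psi).\tag{1}$$
In particular, $\Delta_w$ is subadditive under both operations.

The *ceiling* of $w$ at tolerance $\epsilon>0$ is
$$b_w^\epsilon(c)=\max\{\phi(c):\phi\in\Phi_K,\ \Delta_w(\phi)\le\epsilon\},$$
and we write $b_S^\epsilon=\bigwedge_{w\in S}b_w^\epsilon$. The ceiling is nondecreasing in $\epsilon$. It is the pointwise maximum of $C$ rules with $\Delta_w\le\epsilon$, one for each context. Hence it is a rule, and (1) gives
$$\Delta_w(b_w^\epsilon)\le C\epsilon.\tag{2}$$

The next lemma lets us raise a rule to one experiment without passing over another.

**Lemma 1.** *Let $\phi\le\beta$ be rules, and let $P$ be a finite set of pairs $(x',c')$ with $\phi(c')\le x'$. Suppose $(x,c)$ has the least $x$ among the pairs in $P$ that satisfy $x\le\beta(c)$. Then $\psi=\phi\vee(x-Kd(c,\cdot))$ is a rule with $\psi\le\beta$, $\psi(c)=x$, and $\psi(c')\le x'$ for all $(x',c')\in P$.*

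*Proof.* The map $\psi$ is $K$-Lipschitz and nonnegative, and $\psi(c)=x$. Since $\beta$ is $K$-Lipschitz, $x-Kd(c,c')\le\min\{x,\beta(c')\}$ for every $c'$. Every $(x',c')\in P$ has $x'\ge x$ or $x'>\beta(c')$. The claims follow. $\square$

**The dynamic model.** In each period $t=1,\dots,T$, the principal sees an independent context $c_t\sim\mathcal D$, chooses $x_t$, and observes the utility $U_t$. A policy, which may be randomized, is *$K$-FH* if
$$x_t\ge x_s-Kd(c_s,c_t)\qquad\text{for all }s\le t.$$
The regret of a policy $\pi$ and the optimal regret of the instance are
$$\mathrm{Regret}_T(w,\pi)=TU_K(w)-\mathbb E_w\sum_{t=1}^T\bar u(x_t,c_t,w),\qquad \mathrm{Regret}^*_T=\inf_{\pi\ K\text{-FH}}\ \max_{w}\mathrm{Regret}_T(w,\pi),$$
where $\pi$ does not know $w$.

Our policies choose rules $\phi_1\le\phi_2\le\cdots$, each before its context arrives, and set $x_t=\phi_t(c_t)$. Such a policy is $K$-FH because $\phi_t(c_t)\ge\phi_s(c_t)\ge\phi_s(c_s)-Kd(c_s,c_t)$. Its regret is $\mathbb E_w\sum_t\Delta_w(\phi_t)$.

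For lower bounds we allow more. An $n$-period *strategy* chooses a rule $\ell_t\ge\ell_{t-1}$ and a context $c_t$ as a randomized function of the past. It then observes the utility of the decision $x_t=\ell_t(c_t)$ in context $c_t$. Its *loss* under $w$ is $\mathbb E_w\sum_{t\le n}\Delta_w(\ell_t)$. The next lemma adapts the argument of Proposition 1 of Gupta and Kamble.

**Lemma 2.** *Every $K$-FH policy $\pi$ induces a $T$-period strategy whose loss under each $w$ is at most $\mathrm{Regret}_T(w,\pi)+R(C+1)$.*

*Proof.* Draw $c_t\sim\mathcal D$, and put $\ell_0=0$ and $\ell_t=\ell_{t-1}\vee(x_t-Kd(c_t,\cdot))$. These are rules. The FH constraint says that $x_t\ge\ell_{t-1}(c_t)$, so $\ell_t(c_t)=x_t$. Therefore
$$\sum_t\big(x_t-\ell_{t-1}(c_t)\big)\le\sum_t\sum_c\big(\ell_t(c)-\ell_{t-1}(c)\big)\le C.$$
As $c_t$ is independent of $\ell_{t-1}$, Assumption 1 gives $\mathrm{Regret}_T(w,\pi)\ge\mathbb E_w\sum_t\Delta_w(\ell_{t-1})-RC$. Shifting the index changes the sum by at most $R$. $\square$

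## 5. Dynamic Model with Learning

We measure information by the squared Hellinger distance
$$h(w,v\mid x,c)=1-\int\sqrt{p(\cdot\mid x,c,w)\,p(\cdot\mid x,c,v)}.$$
We also write
$$h(w,v\mid\phi)=\max_c h(w,v\mid\phi(c),c),\qquad \bar h(w,v\mid x,c)=\sup_{x'\le x}h(w,v\mid x',c).$$
Let $\lambda_t(w)=\prod_{s\le t}p(U_s\mid x_s,c_s,w)$, with $\lambda_0=1$. If the rule $\phi_t$ is chosen before $c_t$, then
$$\mathbb E_w\Bigg[\sqrt{\frac{p(U_t\mid x_t,c_t,v)}{p(U_t\mid x_t,c_t,w)}}\ \Bigg|\ \text{past}\Bigg]\le1-D_0\,h(w,v\mid\phi_t)\le e^{-D_0h(w,v\mid\phi_t)}.\tag{3}$$

### 5.1. Learning under FH: arbitrary instances

**Definition 1.** A *plan* is a finite binary tree. Each node carries a nonempty set $S\subseteq\mathcal W$ and a rule $\psi$. An internal node also carries two distinct parameters $w,v\in S$. Its children carry the sets $S\setminus\{w\}$ and $S\setminus\{v\}$, and rules that are at least $\psi$.

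For $\theta>0$, a leaf costs $\theta\Delta_S(\psi)$. An internal node costs $\Delta_S(\psi)/h(w,v\mid\psi)$, or $\infty$ if the denominator is zero. The *$\theta$-cost* of a plan is the largest cost of a node. Let $V_\theta$ be the infimum of the $\theta$-costs of plans whose root carries $\mathcal W$.

A plan has depth at most $N-1$. Thus $V_\theta$ is the value of a deterministic program whose size does not depend on the horizon.

**Theorem 1.** *For every instance and every $T\ge3$,*
$$\frac{V_T}{(16N)^N}-R(C+1)\ \le\ \mathrm{Regret}^*_T\ \le\ \frac{2N}{D_0}\,V_{T/\log T}\,\log T+NR.$$
*In particular, sublinear regret is achievable if and only if $V_\theta=o(\theta)$.*

Since $V_\theta$ is nondecreasing, the leading terms differ by a factor $O(\log T)$. We prove the upper bound here and the lower bound in Section 5.3.1.

*Proof of the upper bound.* Take a plan with finite $(T/\log T)$-cost $V$, and start at its root. At an internal node, use its rule $\psi$ for $\lceil\log T/(D_0h(w,v\mid\psi))\rceil$ periods. Then discard whichever of $w,v$ has the smaller likelihood on these observations, breaking ties arbitrarily, and move to the corresponding child. At a leaf, use its rule until the horizon ends. The rules increase, so the policy is $K$-FH.

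By (3) and Markov's inequality, each test discards the true parameter with probability at most $1/T$. Such errors contribute at most $NR$ to the regret. If none occurs, each of at most $N-1$ tests costs at most $2V\log T/D_0$, and the leaf costs at most $V\log T$. $\square$

The program simplifies under the following condition.

**Assumption 2.** Some two parameters have no optimal rule in common. There is $\alpha\ge1$ such that $\Delta_v\le\alpha\Delta_w$ whenever $v$ and $w$ have an optimal rule in common.

The first part excludes trivial instances. The second holds if different parameters have disjoint sets of optimal rules. It also holds if mean utilities are piecewise linear and optimal rules are unique, since $\Delta_w$ is then comparable to the distance from the optimal rule.

Under Assumption 2, any two parameters have equal or disjoint sets of optimal rules. Call $S$ *split* if two of its members have disjoint ones. By compactness there is $\kappa>0$ with $\Delta_S\ge\kappa$ for every split $S$. Define
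$$I(\epsilon)=\min_{S\text{ split}}\ \max_{w,v\in S,\ c\in\mathcal C}\ \bar h\big(w,v\mid b_S^\epsilon(c),c\big).$$
This is the information available below the common ceiling of the hardest split set.

**Proposition 1.** *Under Assumption 2, for all $\theta,\epsilon>0$,*
$$\min\Big\{\theta\epsilon,\ \theta\kappa,\ \frac{\kappa}{I(\epsilon)}\Big\}\le V_\theta\le\max\Big\{\alpha C\theta\epsilon,\ \frac{2R}{I(\epsilon)}\Big\}.$$
*Hence sublinear regret is achievable if and only if $I(\epsilon)>0$ for every $\epsilon>0$.*

*Proof.* For the lower bound, take a plan of cost less than $\theta\min\{\epsilon,\kappa\}$. Its leaves do not carry split sets. If a node carries $(S,\psi)$ and $u\in S$, then some leaf at or below that node retains $u$. The rule at this leaf is at least $\psi$ and has $\Delta_u\le\epsilon$. Hence $\psi\le b_S^\epsilon$.

Let $S_0$ attain the minimum in $I(\epsilon)$. Descend from the root for as long as some child's set contains $S_0$. We stop at an internal node whose pair lies in $S_0$. Its cost is at least $\kappa/I(\epsilon)$.

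For the upper bound, assume $I(\epsilon)>0$. For each split $S$, fix a *test* $(x,c,w,v)$ with $w,v\in S$, $x\le b_S^\epsilon(c)$ and $h(w,v\mid x,c)\ge I(\epsilon)/2$. We build a plan from the root. A node with set $S$ inherits a rule $\phi\le b_S^\epsilon$ such that $\phi(c)\le x$ for every test whose pair lies in $S$. The root inherits $0$.

If $S$ is not split, make the node a leaf with rule $b_w^\epsilon$, for any $w\in S$. By (2) and Assumption 2, it costs at most $\alpha C\theta\epsilon$. If $S$ is split, apply Lemma 1 with $\beta=b_S^\epsilon$ to the tests whose pairs lie in $S$. At least one of them is eligible. Give the node the resulting rule and the pair of the selected test. It costs at most $2R/I(\epsilon)$. By Lemma 1, both children can inherit this rule, since deleting a parameter only raises $b_S^\epsilon$. $\square$

### 5.2. Learning under FH: the exact order

**Assumption 3.** Each $u\in\mathcal W$ has a unique optimal rule $\phi_u^*$. Whenever $\phi_u^*(c)<1$:

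(a) $b_u^\epsilon(c)-\phi_u^*(c)=\Theta(\epsilon^a)$ as $\epsilon\downarrow0$, for some $a>0$.

(b) For all $w,v$, as $x\downarrow0$, the quantity $h(w,v\mid\phi_u^*(c)+x,c)$ is either eventually zero or $\Theta(x^\gamma)$ for some $\gamma\ge0$.

The exponents may depend on all the indices.

Given uniqueness, (a) and (b) are automatic if $\bar u$ and $h$ are semialgebraic in $x$. Indeed, the ceilings are then semialgebraic, and a semialgebraic function near $0^+$ either vanishes or is asymptotic to a multiple of a power (Bochnak et al., 1998). This covers finitely many outcomes with piecewise polynomial values and probabilities.

The last assumption is used only for the logarithmic factors in the lower bound.

**Assumption 4.** There is $\alpha'$ such that the Kullback–Leibler divergences satisfy $\mathrm{KL}(w,v\mid x,c)\le\alpha'h(w,v\mid x,c)$ for all $w,v,x,c$.

It holds if the laws at each $(x,c)$ have a common support on which all probabilities are at least a fixed $p_0>0$, because then $\mathrm{KL}\le\chi^2\le8h/p_0$.

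**The exponent.** With the convention $\epsilon^\infty=0$, Assumption 3 gives numbers $\mu_u(w,v,c)\in[0,\infty]$ such that
$$\bar h\big(w,v\mid b_u^\epsilon(c),c\big)=\Theta\big(\epsilon^{\mu_u(w,v,c)}\big)\qquad(\epsilon\downarrow0).\tag{4}$$
If $\bar h(w,v\mid\phi_u^*(c),c)>0$, the exponent is $0$. Otherwise it is $a\gamma$ or $\infty$, and (4) also holds with $h$ in place of $\bar h$. Define
$$m=\max_{S\text{ split}}\ \min_{w,v\in S,\ c\in\mathcal C}\ \max_{u\in S}\ \mu_u(w,v,c).$$
Since $\bar h$ is nondecreasing in $x$, we have $I(\epsilon)=\Theta(\epsilon^m)$.

**The depth.** Suppose $m<\infty$. Fix a split set $S$ and a member $w$, to be thought of as the truth. A context $c$ is a *probe* for $v\in S$ if $\mu_u(w,v,c)\le m$ for all $u\in S$. The *holders* of this probe are the $u\in S$ for which equality holds. They are the parameters whose ceilings keep the information in the probe down to order $\epsilon^m$. Put $F_{-1}=\emptyset$ and
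$$F_j=\{v\in S:\ \text{every probe for }v\text{ has a holder in }F_{j-1}\},\qquad j\ge0.$$
These sets increase with $j$. The set $F_0$ consists of the parameters without probes, and includes $w$. Let $k(w,S)$ be the least $j$ with $F_j=S$, or $\infty$ if there is none.

We always have
$$F_0\ne S.\tag{5}$$
To see this, take $v,v'\in S$ and $c$ with $\bar h(v,v'\mid b_S^\epsilon(c),c)=\Omega(\epsilon^m)$. Since $\sqrt h$ satisfies the triangle inequality, $\bar h(v,v')\le2\bar h(w,v)+2\bar h(w,v')$. So $c$ is a probe for $v$ or for $v'$.

Say that $v$ *blocks* $w$ if $\phi_v^*(c)<\phi_w^*(c)$ for some $c$. Define
$$k=\min\{k(w,S):\ w\in S,\ \text{some member of }S\text{ blocks }w\}\in\{1,\dots,N-1,\infty\}.$$
If $m=0$, then $w$ holds every probe, so $k=1$. We write $\log^{(1)}=\log$, $\log^{(j+1)}=\log\circ\log^{(j)}$ and $\log^{(\infty)}\equiv1$. We also fix $\eta>0$ such that every exponent $\mu_u(w,v,c)\neq m$ differs from $m$ by at least $\eta$.

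> **Algorithm 1: Rising Ceiling Exploration (RiCE)**
>
> **Input:** the instance, the horizon $T$, and $\epsilon\in[1/T,1)$.
>
> **Definitions:** The evidence against $v$ before period $t$ is
> $$Z_t(v)=\max_{0\le s<t}\frac{\sum_u\lambda_s(u)}{N\lambda_s(v)},$$
> where a zero denominator gives $\infty$. The survivors, their tolerances and their lowest ceiling are
> $$S_t=\{v:Z_t(v)<1/\epsilon\},\qquad \epsilon_t(v)=\epsilon\sqrt{Z_t(v)},\qquad \beta_t=\bigwedge_{v\in S_t}b_v^{\epsilon_t(v)},$$
> with $\beta_t\equiv1$ if $S_t$ is empty.
>
> For each $(w,v,c,u)$ with $\bar h(w,v\mid\phi_u^*(c),c)>0$, fix a *checkpoint* $(x,c)$ with $x\le\phi_u^*(c)$ and $h(w,v\mid x,c)>0$. Let $h_0$ be the least of these values of $h$, or $1$ if there are none. Let $n_0=\lceil2\log(NT)/(D_0h_0)\rceil$.
>
> **Policy:** Start with $\phi=0$ and repeat until the horizon ends, where $t$ is the current period.
>
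> 1. **Pause.** If some unvisited checkpoint $(x,c)$ has $x\le\beta_t(c)$, take one with the least $x$. Replace $\phi$ by $\phi\vee(x-Kd(c,\cdot))$, use it for $n_0$ periods, and mark the checkpoint visited.
> 2. **Climb.** Otherwise, set $\phi=\beta_t$ and use it for one period.

**Theorem 2.** *Suppose Assumptions 1–3 hold. If $m=\infty$, then $\mathrm{Regret}_T^*=\Theta(T)$. If $m<\infty$, let*
$$\rho_T=T^{\frac m{m+1}}\big(\log^{(k)}T\big)^{\frac1{m+1}}.$$

1. *RiCE is $K$-FH. With $\epsilon=\rho_T/T$, its regret is $O(\rho_T)$ under every $w$.*
2. *If $k=\infty$ or Assumption 4 holds, then $\mathrm{Regret}_T^*=\Omega(\rho_T)$.*

To see where the rate comes from, measure time in units of $\epsilon^{-m}$. The log-evidence against a parameter outside $F_0$ grows at least linearly. Outside $F_1$ it grows exponentially, outside $F_2$ doubly exponentially, and so on. Some parameter therefore reaches log-evidence $\log T$ within about $\log^{(k)}T$ units. This delay is balanced against the cost $T\epsilon$ of the precedents. The checkpoints are needed because information may fail to be monotone in the decision.

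*Proof of part 1.* The rules $\beta_t$ are nondecreasing. By Lemma 1, both steps preserve the conditions that $\phi\le\beta_t$ and that $\phi(c)\le x$ at every unvisited checkpoint. Thus the rules $\phi_t$ used by RiCE are nondecreasing, the policy is $K$-FH, and a pause at $(x,c)$ has $\phi_t(c)=x$.

Fix the true parameter $w$, take $T$ large, and put $\tau=\epsilon^{-m}\ge1$. Then
$$T\epsilon=\tau\log^{(k)}T=\rho_T,\qquad \log T=O(\rho_T),\qquad \epsilon\le T^{-1/(m+2)}.$$
There are at most $CN^3$ pauses, and together they cost $O(\log T)$. It remains to bound the cost of the climbing periods.

**Step 1: Reduction to a deterministic problem.** Let $H_t(v)=D_0\sum_{s<t}h(w,v\mid\phi_s)$ and $z_t(v)=\frac12\log Z_t(v)\ge0$. Under $w$, the $N$ processes
$$\frac{\sum_u\lambda_{t-1}(u)}{N\lambda_{t-1}(w)}\qquad\text{and}\qquad \sqrt{\frac{\lambda_{t-1}(v)}{\lambda_{t-1}(w)}}\;e^{H_t(v)}\quad(v\ne w)$$
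are nonnegative supermartingales starting at $1$; for the latter we use (3). Let $G$ be the largest value that any of them takes. Ville's inequality (Ville, 1939) states that such a process ever reaches $g$ with probability at most $1/g$. Hence $\mathbb P_w(G\ge g)\le N/g$.

Put $\xi=1+\log(G\sqrt N)$. Then $\mathbb E_w\xi$ and $\mathbb E_w\sqrt G$ are $O(1)$. Since $Z_t(v)\ge\lambda_{t-1}(w)/(N\lambda_{t-1}(v))$, we have
$$z_t(v)\ge H_t(v)-\xi\qquad\text{for all }t,v.\tag{6}$$
The event $\{G\ge1/\epsilon\}$ contributes at most $NRT\epsilon$ to the regret, so assume from now on that $G<1/\epsilon$. Then $w$ always survives. Every survivor $v$ has $z_t(v)<\frac12\log T$, and so $H_t(v)<2\log(NT)$ by (6).

**Step 2: Information gained while climbing.** Consider a climbing period $t$, a survivor $v$ and a context $c$. Let $u\in S_t$ attain the minimum defining $\beta_t(c)$.

Suppose that $\bar h(w,v\mid\phi_u^*(c),c)>0$. The corresponding checkpoint has $x\le\phi_u^*(c)\le\beta_t(c)$, so it has been visited. That visit added at least $2\log(NT)$ to $H(v)$, which is impossible for a survivor. Hence $\bar h(w,v\mid\phi_u^*(c),c)=0$, and (4) applies to $h$ itself. As $\epsilon_t(u)<\sqrt\epsilon$, we obtain
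$$H_{t+1}(v)-H_t(v)\ge c_1\,\epsilon_t(u)^{\mu_u(w,v,c)}\tag{7}$$
for a constant $c_1>0$.

An *epoch* is a maximal interval on which $S_t$ equals a fixed set $S$. There are at most $N$ epochs. Suppose $S$ is split, and define probes and the sets $F_j$ relative to $(w,S)$. If $c$ is a probe for $v$, the right side of (7) equals $c_1\tau^{-1}e^{mz_t(u)}$ when $u$ is a holder. It is at least $c_1\tau^{-1}\epsilon^{-\eta}$ otherwise. Since $z_t$ is nondecreasing, (6) now gives the following for all $y,y'\ge0$.

$(\star)$ *Suppose each member of $J\subseteq S$ has a probe all of whose holders currently satisfy $z\ge y$. After at most*
$$1+c_1^{-1}\tau(\xi+y')\big(\epsilon^\eta+e^{-my}\big)$$
*further climbing periods, either the epoch has ended or $z\ge y'$ throughout $J$.*

Note that the epoch has ended once a member of $S$ has $z\ge\log T$.

**Step 3: The cost of an epoch.** There are three cases.

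*Case 1: some member of $S$ blocks $w$.* Then $k(w,S)\ge k$. We claim that the epoch has $O(\tau(\xi+\log^{(k)}T))$ climbing periods. Each costs at most $R$, so such epochs contribute $O(\rho_T)$ in expectation.

Suppose first that $k<\infty$. Put
$$y_{-1}=0,\qquad y_j=m^{-1}\log^{(k-j)}T\quad(0\le j<k-1),\qquad y_{k-1}=\log T.$$
The middle range is empty if $m=0$. Every member of $S\setminus F_j$ has a probe whose holders all lie in $S\setminus F_{j-1}$. We may therefore apply $(\star)$ for $j=0,\dots,k-1$ in turn, with $J=S\setminus F_j$, $y=y_{j-1}$ and $y'=y_j$.

The first application takes $O(\tau(\xi+\log^{(k)}T))$ periods. Each later one takes $O(\tau\xi)$, because $y_je^{-my_{j-1}}=O(1)$ and $y_j\epsilon^\eta=o(1)$. Since $S\setminus F_{k-1}$ is nonempty, the epoch has then ended.

Suppose next that $k=\infty$, so that $m>0$. The set $J=S\setminus\bigcup_jF_j$ is nonempty, and each of its members has a probe whose holders all lie in $J$. Apply $(\star)$ with $(y,y')=(i,i+1)$ for $i=0,\dots,\lfloor\log T\rfloor$. The number of climbing periods is at most
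$$\sum_{i=0}^{\lfloor\log T\rfloor}\Big[1+c_1^{-1}\tau(\xi+i+1)\big(\epsilon^\eta+e^{-mi}\big)\Big]=O(\tau\xi),$$
since $\log T=O(\tau)$ and $\epsilon^\eta\log^2T=o(1)$.

*Case 2: $S$ is split, but no member blocks $w$.* Then $\phi_w^*\le\beta_t\le b_w^{\sqrt\epsilon}$. By Assumptions 1 and 3(a), $\Delta_w(\beta_t)=O(\epsilon^{a'})$ for some $a'>0$. By (5), we may apply $(\star)$ to the nonempty set $J=S\setminus F_0$, with $y=0$ and $y'=\log T$. As $\xi=O(\log T)$, the epoch has $O(\tau\log T)$ climbing periods. Their total cost is $o(\tau)$.

*Case 3: $S$ is not split.* If $\epsilon_t(u)>\alpha\epsilon_t(w)$, then $b_u^{\epsilon_t(u)}\ge b_w^{\epsilon_t(w)}$ by Assumption 2, and $u$ can be omitted from the minimum defining $\beta_t$. For every other $u\in S$, Assumption 2 and (2) give
$$\Delta_w\big(b_u^{\epsilon_t(u)}\big)\le\alpha C\epsilon_t(u)\le\alpha^2C\epsilon_t(w).$$
By (1), $\Delta_w(\beta_t)\le N\alpha^2C\epsilon\sqrt G$. These periods contribute $O(T\epsilon)$ in expectation.

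Adding all contributions gives regret $O(\rho_T)$. $\square$

### 5.3. Lower bounds on regret under FH

Both arguments stop a strategy before it has gathered much information, and compare its losses under different parameters. The first extracts a plan from one sample path. The second compares the evidence needed to cross a ceiling with the rate at which that evidence can arrive.

#### 5.3.1. Case: arbitrary instances

**Proposition 2.** *Let $|S|=j\ge1$ and $\phi\in\Phi_K$. Suppose an $n$-period strategy with $\ell_1\ge\phi$ has loss at most $r$ under every member of $S$. Then some plan whose root carries $S$ and a rule at least $\phi$ has $n$-cost at most $(16N)^jr$.*

*Proof.* We use induction on $j$. Let $\delta=1/(16N)$ and $h_t=\max_{u,v\in S}h(u,v\mid\ell_t)$. Let $\sigma$ be the first $t$ such that $h_1+\dots+h_t>\delta$ or $t=\lceil n/2\rceil$. The *stopped history* consists of everything up to and including the choice of $(\ell_\sigma,c_\sigma)$, but not $U_\sigma$.

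**Part A: One history is good for all parameters.** Fix $w\in S$. For $v\in S$, let $Q_v=\lambda_{\sigma-1}(v)/\lambda_{\sigma-1}(w)$. The event $\{t<\sigma\}$ is determined before $U_t$ is observed. By optional stopping,
$$\mathbb E_w\Bigg[\frac{\sqrt{Q_v}}{\prod_{t<\sigma}\big(1-h(w,v\mid x_t,c_t)\big)}\Bigg]=1.$$
The denominator is at least $1-\delta$, so $\mathbb E_w\sqrt{Q_v}\ge1-\delta$. Together with $\mathbb E_wQ_v\le1$, this gives $\mathbb E_w(1-\sqrt{Q_v})^2\le2\delta$, and hence $\mathbb P_w(Q_v<1/4)\le8\delta$. The event $E=\{Q_v\ge1/4\text{ for all }v\in S\}$ therefore has $\mathbb P_w(E)\ge1/2$.

Each stopped history defines a continuation strategy for periods $\sigma,\dots,n$, whose first choice is $(\ell_\sigma,c_\sigma)$. Let $Y_v$ be its loss under $v$ plus $\sum_{t<\sigma}\Delta_v(\ell_t)$. This is a nonnegative function of the stopped history, so $\mathbb E_w[Q_vY_v]\le\mathbb E_vY_v\le r$. It follows that $\mathbb E_w[\mathbf 1_E\sum_{v\in S}Y_v]\le4Nr$.

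Consequently some stopped history has $\sum_{v\in S}Y_v\le8Nr$. Fix it. Its continuation has loss at most $8Nr$ under every member of $S$, and
$$\sum_{t\le\sigma}\Delta_S(\ell_t)\le8Nr.\tag{8}$$

**Part B: This history supplies the root.** If $h_1+\dots+h_\sigma\le\delta$, then $\sigma\ge n/2$. By (8), some $t\le\sigma$ has $n\Delta_S(\ell_t)\le16Nr$, and the single leaf $(S,\ell_t)$ is the required plan. This covers $j=1$.

Otherwise, (8) gives a period $t\le\sigma$ with $h_t>0$ and
$$\Delta_S(\ell_t)/h_t\le8Nr/\delta\le(16N)^2r.$$
Give the root the rule $\ell_t$ and a pair attaining $h_t$. The continuation starts at or above $\ell_t$ and has $n'\ge n/2$ periods. Applied to it, the induction hypothesis supplies both subtrees, with $n'$-cost at most $(16N)^{j-1}\cdot8Nr$. Their $n$-cost is at most twice this. $\square$

Proposition 2 and Lemma 2 prove the lower bound in Theorem 1. Combining that bound with Proposition 1 settles two cases of Theorem 2. If $m=\infty$, then $I(\epsilon)=0$ for some fixed $\epsilon>0$, and the regret is linear. If $k=\infty$, then $m>0$, and the choice $\epsilon=T^{-1/(m+1)}$ gives $\mathrm{Regret}_T^*=\Omega(T^{m/(m+1)})$.

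#### 5.3.2. Case: finite depth

By Lemma 2, the next proposition completes the proof of Theorem 2.

**Proposition 3.** *Suppose Assumptions 1–4 hold and $m,k<\infty$. If a $T$-period strategy has loss at most $r$ under every parameter, where $r\ge1$, then $r=\Omega(\rho_T)$.*

*Proof.* We may assume that $r\le\rho_T$ and that $T$ is large. Fix a pair $(w,S)$ attaining $k$, so that $F_k=S$ and some member of $S$ blocks $w$. Put $\epsilon=2e^{4N}r/T$. Then $\log(1/\epsilon)=\Theta(\log T)$.

Choose a constant $\zeta\in(0,\frac12]$ with $(1-\zeta)(m+\eta)\ge m+\eta/2$. Define
$$y_0=0,\qquad y_k=\zeta\log(1/\epsilon),\qquad y_j=\frac{\log y_{j+1}}{2m+2}\quad(1\le j<k).$$
Then $y_0\le y_1\le\dots\le y_k$ and $y_1=\Theta(\log^{(k)}T)$. Moreover,
$$e^{my_{j-1}}\le y_j/y_1\qquad(1\le j\le k).\tag{9}$$
For $j=1$ this is an equality. For $j\ge2$, both $e^{my_{j-1}}$ and $y_1$ are at most $\sqrt{y_j}$.

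For $u\in S$, let $j(u)$ be the least $j$ with $u\in F_j$. Set
$$\epsilon_u=\epsilon e^{y_{j(u)}}\le\epsilon^{1-\zeta},\qquad \beta=\bigwedge_{u\in S}b_u^{\epsilon_u}.$$

**Part A: Some ceiling must be crossed early.** Since $S$ contains a blocker of $w$ and all $\epsilon_u$ tend to zero, there is a context $c$ where $\beta(c)$ stays below $\phi_w^*(c)$ by a fixed margin. By compactness and uniqueness of $\phi_w^*$, there is a constant $\kappa'>0$ with $\Delta_w(\phi)\ge\kappa'$ for every rule $\phi\le\beta$.

Let $n=\lceil2r/\kappa'\rceil\le T/2$, and let $\sigma$ be the first $t$ with $\ell_t\not\le\beta$. The loss bound under $w$ gives $\mathbb P_w(\sigma>n)\le1/2$. Hence for some $v\in S$, the event
$$E=\{\sigma\le n,\ \ell_\sigma\not\le b_v^{\epsilon_v}\}$$
has $\mathbb P_w(E)\ge1/(2N)$. On $E$, the definition of the ceiling gives $\Delta_v(\ell_t)>\epsilon_v$ for all $t\ge\sigma$. The loss bound under $v$ therefore gives
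$$\mathbb P_v(E)\le\frac{2r}{T\epsilon_v}=e^{-4N-y_{j(v)}}.$$

Stop the history just before $U_{\min(\sigma,n)}$ is observed. The stopped history determines $E$. Let $\mathcal K$ be the Kullback–Leibler divergence of its law under $w$ from its law under $v$. By data processing,
$$\mathcal K\ge\mathbb P_w(E)\log\frac1{\mathbb P_v(E)}-\log2\ge\frac{1+y_{j(v)}}{2N}.\tag{10}$$

**Part B: Evidence arrives slowly below the ceilings.** Every observation in the stopped history is made at a pair $(x,c)$ with $x\le\beta(c)$.

If $c$ is not a probe for $v$, some $u\in S$ has $\mu_u(w,v,c)\ge m+\eta$. Then (4) gives
$$h(w,v\mid x,c)=O(\epsilon^{m+\eta/2})=O(\epsilon^m/y_1).$$
If $c$ is a probe for $v$, then $j(v)\ge1$ and the probe has a holder $u\in F_{j(v)-1}$. Then (4) and (9) give
$$h(w,v\mid x,c)=O(\epsilon_u^m)=O\big(\epsilon^my_{j(v)}/y_1\big).$$
There are fewer than $n$ observations. The chain rule and Assumption 4 yield
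$$\mathcal K=O\big(n\epsilon^m(1+y_{j(v)})/y_1\big).$$
Comparing with (10), we find $n\epsilon^m=\Omega(y_1)$. Since $n=O(r)$ and $\epsilon=O(r/T)$, this says that $r^{m+1}=\Omega(T^m\log^{(k)}T)$. $\square$

### 5.4. Instances attaining each rate

We use the two-point laws of Gupta and Kamble. Fix $M\ge0$ and a mean function $f$ with $|f(x)|\le x$. For $x>0$, let
$$U=\pm x^{1-M/2}\quad\text{with probabilities}\quad\tfrac12\big(1\pm f(x)\,x^{M/2-1}\big),\tag{11}$$
and let $U=0$ at $x=0$. If all mean functions satisfy $|f(x)|\le x/2$, these probabilities lie in $[\frac14,\frac34]$. Assumption 4 then holds, and both $h$ and $\mathrm{KL}$ between the laws with means $f$ and $g$ are $\Theta(x^{M-2}(f(x)-g(x))^2)$.

In the instances constructed below, $\mathcal D$ is uniform and $Kd(c,c')\ge1$ for $c\ne c'$. Thus every map $\mathcal C\to[0,1]$ is a rule. Recall that $L(x)=\min_{w\ne v}\mathbb E_{\mathcal D}\mathrm{KL}(w,v\mid x,c)$.

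**Corollary 1.** *Fix $M>0$. Consider instances satisfying the hypotheses of Theorem 1 of Gupta and Kamble (2021): Assumption 1 holds, supports are finite, $L(x)=\Omega(x^M)$, and outcome probabilities are $\Omega(x^H)$ for some $H$ as $x\to0$.*

1. *Every such instance has $\mathrm{Regret}_T^*=O\big(T^{\frac M{M+1}}(\log T)^{\frac1{M+1}}\big)$, and this order is attained by one with two contexts and two parameters.*
2. *Their lower-bound instance has $\mathrm{Regret}_T^*=\Theta\big(T^{\frac M{M+1}}\big)$.*
3. *For every $m'\in(0,M)$ and every integer $\nu\ge1$, some such instance has $L(x)=\Theta(x^M)$ and $\mathrm{Regret}_T^*=\Theta\big(T^{\frac{m'}{m'+1}}(\log^{(\nu)}T)^{\frac1{m'+1}}\big)$.*

*Proof.* (1) The upper bound only requires retuning CaFE. The proof of their Theorem 1 shows that exploring at any sufficiently small level $\epsilon$ gives regret $O(T\epsilon+\epsilon^{-M}\log(T/\epsilon))$. Take $\epsilon=(\log T/T)^{1/(M+1)}$.

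For the matching instance, use (11) with the following means:

| | context 1 | context 2 |
|---|---|---|
| $A$ | $-x/2$ | $\max\{-x/2,\ x-3/4\}$ |
| $B$ | $-x/4$ | $-x/2$ |

Then $L(x)=\Theta(x^M)$, $\phi_A^*=(0,1)$ and $\phi_B^*=(0,0)$. Assumption 3 holds with $a=1$. In context 1 we have $\mu_A=\mu_B=M$. In context 2 the laws agree on $[0,\frac12]$, so $\mu_B=\infty$. Thus $m=M$. The parameter $B$ blocks $A$, and its only probe is held by $A\in F_0$. Hence $k=1$, and Theorem 2 applies.

(2) This instance has one context and the laws (11), with means $x$ under $A$ and $-x$ under $B$. Here $\phi_A^*=1$, $\phi_B^*=0$, $b_B^\epsilon=\epsilon$ and $h=1-\sqrt{1-x^M}$. So $\mu_A=0$ and $\mu_B=m=M$. Only $A$ is blocked, and the only holder of the probe for $B$ is $B$ itself. Hence $k=\infty$.

(3) Let $q=M/m'>1$ and $\mathcal C=\mathcal W=\{0,\dots,\nu\}$. Use (11) with
$$\bar u(x,c,w)=\begin{cases}-x^q/2&\text{if }w=c,\\ x/2&\text{if }w=c+1,\\ x^q/(w+2)&\text{otherwise.}\end{cases}$$
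Every pair of parameters contains some $j\ge1$, and context $j-1$ separates that pair at rate $x^M$. So $L(x)=\Theta(x^M)$.

The rule $\phi_u^*$ equals $0$ in context $u$ and $1$ elsewhere, and $b_u^\epsilon(u)=\Theta(\epsilon^{1/q})$. In each context the mean functions are distinct. For $w\ne v$, it follows that
$$\mu_u(w,v,c)=\begin{cases}0&\text{if }u\ne c,\\ M/q&\text{if }u=c\text{ and }c+1\in\{w,v\},\\ (M+2q-2)/q&\text{otherwise.}\end{cases}$$
The set $S=\mathcal W$ contributes $M/q$ to the definition of $m$. A smaller set contributes $0$, through any context $c\notin S$. Hence $m=m'$. For a smaller set, that context is a probe without holders for every $v\ne w$, so $k(w,S)=\infty$.

It remains to consider $S=\mathcal W$, in which every parameter is blocked. If $w=0$, the only probe for $v\ge1$ is context $v-1$, and its only holder is $v-1$. Thus $F_j=\{0,\dots,j\}$ for $j\le\nu$, and $k(0,\mathcal W)=\nu$. If $w\ge1$, context $w-1$ is a probe for the parameter $w-1$ that is held only by that parameter, so $k(w,\mathcal W)=\infty$. Therefore $k=\nu$. $\square$

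Example 2 is the case $M=q=\nu=2$. In Example 1 the models differ at the decision $1/2$ in the second group, which is at or below both optimal decisions, so $m=0$.

**Remark.** The instances in parts 1 and 2 both have $V_\theta=\Theta(\theta^{M/(M+1)})$, by Proposition 1. The first attains the order of the upper bound in Theorem 1, and the second attains that of the lower bound. Neither side of Theorem 1 can therefore be improved in its dependence on $T$.

## 6. Conclusion

We determined the cost of learning under fairness-in-hindsight for finite families of utility models: up to one logarithm for every instance, and up to a constant under regularity conditions. The polynomial part of the regret is set by the information available below the ceilings of the surviving models. The logarithmic part is set by how evidence against one model releases experiments on the others.

We have not identified the leading constants, and we have not optimized their dependence on the numbers of models and contexts. A comparable instance-by-instance description for infinite families of models remains open.
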